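\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\infconv}{\mathbin{\square}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\sffamily An asymptotically optimal projected primal-dual splitting for monotone inclusions with active fixed point constraints}
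\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projected primal-dual splitting of Brice\~no-Arias and L\'opez Rivera applies at each iteration a quasi-nonexpansive operator $T$ whose fixed point set is assumed to contain a solution of the unconstrained inclusion. We remove this assumption: $\Fix T$ may be an active constraint, accessed through one evaluation of $T$ per iteration. Under strong monotonicity, the primal iterates converge strongly as soon as $\Id-T$ is demiclosed. We obtain a rate for every concave error bound on $T$, which reduces to the known $O(1/k^2)$ estimate when the constraint is redundant. For every error bound with infinite slope at the origin, H\"older bounds included, the method attains the minimax error of deterministic algorithms up to a factor $1+o(1)$. For a linear error bound with constant $\kappa$, the best leading constant lies between $\kappa^2-1$ and an explicit number smaller than $\kappa^2$, which vanishes for projectors. The theorem also admits general a priori information on the dual variable and larger stepsizes, and it improves the original linear rate.
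\end{abstract}

\noindent{\bfseries Keywords:} error bounds, fixed point constraints, lower complexity bounds, monotone inclusions, primal-dual splitting

\section{Introduction}

We study composite monotone inclusions whose primal variable is constrained to the fixed point set $X$ of a quasi-nonexpansive operator $T$. Such sets describe large systems of convex inequalities, intersections of simple sets, and solution sets of other optimization problems. In these situations $T$ is cheap to evaluate, whereas the projector onto $X$ is out of reach.

Brice\~no-Arias and L\'opez Rivera \cite{BL} insert one evaluation of $T$ in each iteration of the primal-dual methods of \cite{CP,Condat,Vu}. Their main theorem gives weak convergence in general, the rate $O(1/k^2)$ for the squared distance under primal strong monotonicity, and a linear rate under primal and dual strong monotonicity. It requires $X$ to be \emph{a priori information}: the inclusion without the constraint must have a solution in $X$. Hence every active constraint enforced by $T$ has to appear a second time in the inclusion, typically with its own dual variable. The later developments \cite{BDV,BDLS,VMRV} also use $T$ as redundant information.

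We show that this requirement can be dropped. Let $\hat v$ be the multiplier of the constraint at the solution $\hat x$, so that \cite{BL} is the case $\hat v=0$. If the problem is $\rho$-strongly monotone and $\Id-T$ is demiclosed, the accelerated stepsizes of \cite{BL} give $x^k\to\hat x$ for any $\hat v$. If $d_X(z)\le\omega(\|z-Tz\|)$ with $\omega$ concave, the same stepsizes give
\[
\|x^k-\hat x\|^2\le(1+o(1))\Big(\frac{\Delta}{\rho^2k^2}+\sup_{r\ge0}\Big\{\frac{2\|\hat v\|}{\rho}\,\omega(r)-kr^2\Big\}\Big),
\]
where $\Delta$ is the constant of \cite{BL}. When $\omega(r)/r\to+\infty$ as $r\downarrow0$, this is asymptotically within a factor $9/4$ of what any deterministic algorithm can guarantee, and stepsizes adapted to $\omega$ reduce the factor to $1$. For instance, if $\omega(r)\sim\kappa r^q$ with $0<q<1$ and $\|\hat v\|\le\rho G$, the minimax squared error after $k$ evaluations of $T$ is asymptotically equivalent to
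\[
(\kappa G)^{\frac{2}{2-q}}\Big(\frac{q}{(2-q)k}\Big)^{\frac{q}{2-q}},
\]
and our method attains it. An optional damped estimate of $\hat v$ restores the rate $O(1/k^2)$ for active constraints when $T$ is a projector.

Section~\ref{sec2} fixes the notation. Section~\ref{sec3} contains the problem, its relation to earlier work, and the main theorem. Section~\ref{sec4} specializes the rates to convex optimization and proves the lower bounds. Section~\ref{sec5} states what remains open.

\section{Notation and preliminaries}\label{sec2}

Throughout, $\HH$ and $\GG$ are real Hilbert spaces and we follow the notation of \cite{BC}. In particular, $J_M=(\Id+M)^{-1}$, $B\infconv D=(B^{-1}+D^{-1})^{-1}$, and $P_X$, $d_X$, $N_X$ are the projector, the distance function, and the normal cone of a nonempty closed convex set $X$. An operator which is $(+\infty)$-cocoercive is understood to be constant.

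An operator $T\colon\HH\to\HH$ with $X=\Fix T\ne\varnothing$ is a \emph{cutter} if $\scal{z-Tz}{z-y}\ge\|z-Tz\|^2$ for all $z\in\HH$ and $y\in X$. Then $X$ is closed and convex and, for $\lambda\in[0,1]$, the relaxation $T_\lambda=\Id+\lambda(T-\Id)$ satisfies
\begin{equation}\label{e:cutter}
\|T_\lambda z-y\|^2\le\|z-y\|^2-\lambda(2-\lambda)\|z-Tz\|^2\qquad(z\in\HH,\ y\in X).
\end{equation}
If $R$ is $\alpha$-averaged quasi-nonexpansive, as in \cite{BL}, then $\Id+(R-\Id)/(2\alpha)$ is a cutter with the same fixed points. Thus nothing is lost by working with cutters. We say that $\Id-T$ is \emph{demiclosed} if $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$ imply $z\in X$.

A \emph{modulus} is a continuous concave function $\omega\colon[0,+\infty[\,\to[0,+\infty[$ with $\omega(0)=0$. It is nondecreasing, and $\omega(cr)\le c\,\omega(r)$ for $c\ge1$. We write $\omega'$ for its right derivative. We write $\omega\ge\Id$ if $\omega(r)\ge r$ for all $r$, in which case $\omega'\ge1$. The cutter $T$ \emph{has modulus} $\omega$ if $d_X(z)\le\omega(\|z-Tz\|)$ for every $z\in\HH$. Given $\omega$, $\lambda\in[0,1]$, and $\mu\ge0$, set
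\begin{equation}\label{e:psi}
\psi_\mu(\sigma)=\sup_{r\ge0}\Big\{2\mu\,\omega(r)-(1-\lambda^2)\frac{r^2}{\sigma}\Big\}\in[0,+\infty]\qquad(\sigma>0).
\end{equation}
This function is nondecreasing, and it tends to $0$ as $\sigma\downarrow0$ if $\lambda<1$. The substitution $r\mapsto cr$ shows that
\begin{equation}\label{e:psiprop}
\sigma\mapsto\psi_\mu(\sigma)/\sigma\ \text{ is nonincreasing}\qquad\text{and}\qquad\psi_\mu\le\max\{1,\mu^2\}\psi_1.
\end{equation}

We use the Opial--Passty lemma \cite{Passty}, \cite[Lemma~2.47]{BC} in the following form. Let $Z\ne\varnothing$ and suppose that $\|z_k-z\|$ converges for every $z\in Z$. Let $\bar z_k=z_k$, or let $\bar z_k=\sum_{j\le k}\tau_jz_j/\sum_{j\le k}\tau_j$ with $\tau_j>0$ and $\sum_j\tau_j=+\infty$. If all weak sequential cluster points of $(\bar z_k)$ lie in $Z$, then $(\bar z_k)$ converges weakly to a point of $Z$.

\section{Problem and main results}\label{sec3}

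\begin{problem}\label{prob:main}
Let $T\colon\HH\to\HH$ and $S\colon\GG\to\GG$ be cutters, set $X=\Fix T$, and let $L\colon\HH\to\GG$ be linear and bounded. Let $\rho,\chi\in[0,+\infty[$ and $\beta,\delta\in\,]0,+\infty]$. Let $A\colon\HH\to2^\HH$ and $B,D\colon\GG\to2^\GG$ be maximally monotone, with $A$ $\rho$-strongly monotone, $B^{-1}$ $\chi$-strongly monotone, and $D^{-1}\colon\GG\to\GG$ $\delta$-cocoercive. Let $C\colon\HH\to\HH$ be $\beta$-cocoercive. Find $(\hat x,\hat u,\hat v)\in X\times\Fix S\times\HH$ such that
\begin{equation}\label{e:KT}
\hat v\in N_X\hat x,\qquad 0\in A\hat x+C\hat x+L^*\hat u+\hat v,\qquad 0\in B^{-1}\hat u+D^{-1}\hat u-L\hat x.
\end{equation}
We assume that such a triple exists.
\end{problem}

The point $\hat x$ solves $0\in Ax+L^*(B\infconv D)(Lx)+Cx+N_Xx$, and $\Fix S$ is a priori information on the dual solution. If $A=\partial f$, $B=\partial g$, $C=\nabla h$, and $D=\partial\ell$, then $\hat x$ minimizes $F=f+(g\infconv\ell)\circ L+h$ over $X$. The problem of \cite{BL} is the case where $\hat v=0$ and $S=P_V$ for a closed subspace $V\supset\ran L$. There, $X$ must contain an unconstrained minimizer of $F$.

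Among the extensions of \cite{BL}, \cite{BDV} activates several operators at random, and \cite{VMRV} uses primal or dual information in linearly constrained problems with noisy data. An active constraint is allowed in \cite{BDLS}, but it must be a vector subspace with a known projector. More generally, when $P_X$ is available, $N_X$ is one more operator with a known resolvent, and accelerated splittings such as \cite{CP,DY} apply.

Without $P_X$, active constraints have been treated by other methods. The hybrid steepest descent method \cite{YO} handles a single Lipschitzian strongly monotone operator. The penalty schemes of \cite{ACP,BotC,BanB} accept set-valued operators, and the last two accept linear compositions. They give ergodic or strong convergence when $X$ is the zero set of a monotone operator, and \cite{CMS} gives complexity estimates for constraints of that kind. Under a linear error bound, the order $O(1/k)$ is known for explicit methods with feasibility steps \cite{WB,Pang}, and Pang \cite{Pang} shows that it is the best possible in a model generalizing Haugazeau's algorithm. For the best approximation problem, \cite{BGBS} gives rates in norm for Halpern's iteration under H\"older error bounds. To our knowledge, neither rates for Problem~\ref{prob:main} nor the sharp constants below were known.

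Three ingredients of our method are borrowed. The correction of the dual variable is of the type used in \cite{LP}. For $\lambda=1$, the variable $v^k$ is a Douglas--Rachford multiplier, as in \cite{DY,BDLS}. The idea of offsetting infeasibility by the decrease in \eqref{e:cutter} underlies \cite{WB}, and $\psi_\mu$ plays the role of the conjugate term in \cite{ACP}.

\begin{theorem}\label{thm:main}
Let $\lambda\in[0,1]$, let $\gamma_0>0$, and let $(\tau_k)_{k\in\NN}$ be positive and nonincreasing. Set
\begin{equation}\label{e:steps}
\begin{gathered}
\sigma_k=\frac{\tau_k}{1+2\rho\tau_k},\qquad\nu_k=\frac{\gamma_k}{1+2\chi\gamma_k},\qquad\gamma_{k+1}=\frac{\nu_k\tau_{k+1}}{\sigma_k},\\
a_k=\frac1{\tau_k}-\frac1{2\beta}-\nu_k\|L\|^2,\qquad b_k=\frac1{\gamma_k}-\frac1{2\delta},
\end{gathered}
\end{equation}
and suppose that $a_0\ge0$ and $b_0\ge0$. Let $(x^0,u^0)\in\HH\times\GG$, let $v^0=0$, and iterate
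\begin{equation}\label{e:alg}
(\forall k\in\NN)\quad\left\lfloor
\begin{array}{l}
\eta^{k+1}=J_{\gamma_kB^{-1}}\big(u^k+\gamma_k(Lx^k-D^{-1}u^k)\big)\\
p^{k+1}=J_{\tau_kA}\big(x^k-\tau_k(L^*\eta^{k+1}+Cx^k+v^k)\big)\\
z^{k+1}=p^{k+1}+\sigma_kv^k\\
w^{k+1}=\eta^{k+1}+\nu_kL(p^{k+1}-x^k)\\
x^{k+1}=Tz^{k+1},\qquad u^{k+1}=Sw^{k+1}\\
v^{k+1}=\lambda(z^{k+1}-x^{k+1})/\sigma_k.
\end{array}\right.
\end{equation}
Let $(\hat x,\hat u,\hat v)$ solve Problem~\ref{prob:main} and put $\Omega_k=\|x^k-\hat x\|^2+(\tau_k/\gamma_k)\|u^k-\hat u\|^2$.
\begin{enumerate}
\item\label{i} For every $k\in\NN$,
\begin{multline}\label{e:main}
\frac{\Omega_{k+1}}{\sigma_k}+\sigma_k\|v^{k+1}-\hat v\|^2+a_k\|p^{k+1}-x^k\|^2+b_k\|\eta^{k+1}-u^k\|^2+\frac{\|w^{k+1}-u^{k+1}\|^2}{\nu_k}\\
\le\frac{\Omega_k}{\tau_k}+\sigma_k\|v^k-\hat v\|^2+\zeta_k,
\end{multline}
where $\zeta_k=2\scal{\hat v}{T_\lambda z^{k+1}-\hat x}-(1-\lambda^2)\|z^{k+1}-x^{k+1}\|^2/\sigma_k$.

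\item\label{ii} Suppose that $\rho=\chi=0$, $a_0>0$, and $b_0>0$.
\begin{enumerate}
\item Suppose that $\hat v=0$, $\lambda<1$, $\tau_k\equiv\tau$, and that $\Id-T$ and $\Id-S$ are demiclosed. Then $(x^k,u^k,v^k)$ converges weakly to a solution.
\item Suppose that $\lambda=0$, $S=\Id$, $T$ has modulus $\omega$, and $A+N_X$ is maximally monotone. If $\sum_k\tau_k=+\infty$ and $\sum_k\tau_k\psi_1(\tau_k)<+\infty$, then $\sum_{j\le k}\tau_j(x^j,u^j)/\sum_{j\le k}\tau_j$ converges weakly to the first two components of a solution.
\end{enumerate}

\item\label{iii} Suppose that
\begin{equation}\label{e:H}
\rho>0\quad\text{and either}\quad(\chi,\delta)=(0,+\infty)\quad\text{or}\quad\chi\gamma_0=\rho\tau_0,
\end{equation}
and let $\tau_{k+1}=\tau_k/\sqrt{1+2\rho\tau_k}$. Then $\rho k\tau_k\le1+\rho\tau_0/2$, $\rho k\tau_k\to1$, and $(z^k)$ is bounded.
\begin{enumerate}
\item If $\lambda<1$ and $\Id-T$ is demiclosed, then $\Omega_k\to0$.
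\item Let $\omega$ be a modulus such that $d_X(T_\lambda z^k)\le\omega(\|z^k-Tz^k\|)$ for all $k\ge1$, which is the case if $T$ has modulus $\omega$. Then
\begin{equation}\label{e:universal}
(\forall k\ge1)\qquad\Omega_k\le\tau_k^2\Delta+k\tau_k\,\psi_{\|\hat v\|}(\tau_k),
\end{equation}
where $\Delta=\Omega_0/\tau_0^2$ if $\lambda=0$ and $\Delta=\Omega_0/\tau_1^2+\|\hat v\|^2$ otherwise. If $\hat v=0$, then $\Omega_k\le\tau_k^2\Delta$ and no modulus is needed.
\end{enumerate}

\item\label{iv} Suppose that \eqref{e:H} holds, $\lambda=0$, and $T$ has modulus $\omega\ge\Id$. Let $G>0$ satisfy $\|\hat v\|\le\rho G$, let $r_0\in\,]0,G/2[$, and let $(r_k)$, $(\varepsilon_k)$, and $(\tau_k)$ be given by
\begin{equation}\label{e:tuned}
\varepsilon_k=G\omega(r_k),\qquad\varepsilon_{k+1}=\varepsilon_k-r_k^2,\qquad\frac1{\tau_k}=\rho\Big(\frac{G\omega'(r_k)}{r_k}-2\Big).
\end{equation}
Then $\varepsilon_k\downarrow0$ and
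\begin{equation}\label{e:sharp}
(\forall k\in\NN)\qquad\Omega_k\le\varepsilon_k+\frac{r_k^2}{r_0^2}\,\Omega_0\le\varepsilon_k\Big(1+\frac{\Omega_0}{G^2r_0^2}\,\varepsilon_k\Big).
\end{equation}

\item\label{v} Suppose that $\hat v=0$, $\lambda=0$, $\tau_k\equiv\tau$, and $\chi\gamma_0=\rho\tau>0$. Then $\tau_k/\gamma_k\equiv\chi/\rho$ and $\Omega_k\le(1+2\rho\tau)^{-k}\Omega_0$ for every $k\in\NN$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first check the signs of $a_k$ and $b_k$. If $\chi\gamma_0=\rho\tau_0$, which includes the case $\rho=\chi=0$, then $\gamma_k/\tau_k$ is constant by induction. Hence $(\nu_k)$ is nonincreasing, and $(\tau_ka_k)$ and $(\tau_kb_k)$ are nondecreasing. If $(\chi,\delta)=(0,+\infty)$ and
\begin{equation}\label{e:decay}
(\forall k\in\NN)\quad\tau_{k+1}^2\le\tau_k\sigma_k,
\end{equation}
then $b_k>0$ and $(\tau_k\gamma_k)$ is nonincreasing, so $(\tau_ka_k)$ is again nondecreasing. Condition \eqref{e:decay} is an equality in \ref{iii} and is verified below for \ref{iv}. Therefore $a_k,b_k\ge0$ in \ref{ii}--\ref{v}.

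\ref{i}: With a view to \ref{ii}(b), we take more generally $\hat x\in X$, $\hat u\in\Fix S$, $\hat v\in N_X\hat x$, and
\begin{equation}\label{e:test}
y_1\in A\hat x+C\hat x+L^*\hat u+\hat v,\qquad y_2\in B^{-1}\hat u+D^{-1}\hat u-L\hat x.
\end{equation}
We prove \eqref{e:main} with the extra term $\pi_k=2\scal{y_1}{p^{k+1}-\hat x}+2\scal{y_2}{\eta^{k+1}-\hat u}$ on the left. For a solution, take $y_1=0$ and $y_2=0$. Fix $k$, drop the index $k$ from the parameters and from $x^k,u^k,v^k$, and drop the index $k+1$ from $p,\eta,z,w$. By \eqref{e:alg},
\begin{equation}\label{e:inc}
\frac{x-p}{\tau}-L^*\eta-Cx-v\in Ap,\qquad\frac{u-\eta}{\gamma}+Lx-D^{-1}u\in B^{-1}\eta.
\end{equation}
Cocoercivity gives
\[
\scal{Cx-C\hat x}{p-\hat x}\ge\beta\|Cx-C\hat x\|^2-\|Cx-C\hat x\|\,\|p-x\|\ge-\frac{\|p-x\|^2}{4\beta},
\]
and likewise $\scal{D^{-1}u-D^{-1}\hat u}{\eta-\hat u}\ge-\|\eta-u\|^2/(4\delta)$. We apply the strong monotonicity of $A$ and $B^{-1}$ to \eqref{e:test} and \eqref{e:inc}, and use $2\scal{x-p}{p-\hat x}=\|x-\hat x\|^2-\|p-\hat x\|^2-\|p-x\|^2$ together with its dual analogue. This yields
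\begin{align*}
\frac{\|x-\hat x\|^2}{\tau}&\ge\frac{\|p-\hat x\|^2}{\sigma}+\Big(\frac1\tau-\frac1{2\beta}\Big)\|p-x\|^2+2\scal{L^*(\eta-\hat u)+v-\hat v+y_1}{p-\hat x},\\
\frac{\|u-\hat u\|^2}{\gamma}&\ge\frac{\|\eta-\hat u\|^2}{\nu}+b\|\eta-u\|^2+2\scal{y_2-L(x-\hat x)}{\eta-\hat u}.
\end{align*}
In the sum of these inequalities, the terms involving $L$ add up to $2\scal{L(p-x)}{\eta-\hat u}$. We complete two squares:
\begin{align*}
\frac{\|\eta-\hat u\|^2}{\nu}+2\scal{L(p-x)}{\eta-\hat u}&=\frac{\|w-\hat u\|^2}{\nu}-\nu\|L(p-x)\|^2,\\
\frac{\|p-\hat x\|^2}{\sigma}+2\scal{v-\hat v}{p-\hat x}&=\frac{\|z-\hat x-\sigma\hat v\|^2}{\sigma}-\sigma\|v-\hat v\|^2.
\end{align*}
Consequently,
\begin{equation}\label{e:half}
\frac{\Omega_k}{\tau}+\sigma\|v-\hat v\|^2\ge\frac{\|z-\hat x-\sigma\hat v\|^2}{\sigma}+\frac{\|w-\hat u\|^2}{\nu}+a\|p-x\|^2+b\|\eta-u\|^2+\pi_k.
\end{equation}
Since $T$ is a cutter and $\sigma v^{k+1}=\lambda(z-x^{k+1})$,
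\begin{align*}
\frac{\|z-\hat x-\sigma\hat v\|^2}{\sigma}&\ge\frac{\|x^{k+1}-\hat x\|^2+\|z-x^{k+1}\|^2}{\sigma}-2\scal{\hat v}{z-\hat x}+\sigma\|\hat v\|^2\\
&=\frac{\|x^{k+1}-\hat x\|^2}{\sigma}+\sigma\|v^{k+1}-\hat v\|^2-\zeta_k.
\end{align*}
Since $S$ is a cutter, $\|w-\hat u\|^2\ge\|u^{k+1}-\hat u\|^2+\|w-u^{k+1}\|^2$. Inserting both bounds in \eqref{e:half} and using $\sigma_k/\nu_k=\tau_{k+1}/\gamma_{k+1}$ proves the claim.

We also record a bound on $\zeta_k$. As $\hat v\in N_X\hat x$, every $y\in\HH$ satisfies $\scal{\hat v}{y-\hat x}\le\scal{\hat v}{y-P_Xy}\le\|\hat v\|d_X(y)$. Thus
\begin{equation}\label{e:zeta}
d_X(T_\lambda z^{k+1})\le\omega(\|z^{k+1}-Tz^{k+1}\|)\quad\Longrightarrow\quad\zeta_k\le\psi_{\|\hat v\|}(\sigma_k).
\end{equation}
The premise holds if $T$ has modulus $\omega$, because $d_X\circ T_\lambda\le d_X$ by \eqref{e:cutter}.

\ref{ii}: Here $\sigma_k=\tau_k$, and $\Omega_k$ is the squared distance from $(x^k,u^k)$ to $(\hat x,\hat u)$ in a fixed equivalent Hilbert norm. The operator
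\[
\boldsymbol M\colon(x,u)\mapsto(Ax+Cx+L^*u)\times(B^{-1}u+D^{-1}u-Lx)
\]
is the sum of a maximally monotone operator and a continuous monotone operator with full domain. It is therefore maximally monotone \cite[Corollaries~20.28 and~25.5]{BC}.

(a): Let $Z$ be the set of zeros of $\boldsymbol M$ in $X\times\Fix S$. For a point of $Z$ and $\hat v=0$, we have $\zeta_k=-(1-\lambda^2)\|z^{k+1}-x^{k+1}\|^2/\tau$. By \eqref{e:main}, $\Omega_k+\tau^2\|v^k\|^2$ converges and
\[
p^{k+1}-x^k\to0,\qquad\eta^{k+1}-u^k\to0,\qquad z^k-Tz^k\to0,\qquad w^k-Sw^k\to0.
\]
Hence $v^k\to0$ and $(\Omega_k)$ converges. Suppose that $(x^k,u^k)\rightharpoonup(\bar x,\bar u)$ along a subsequence. Then $(p^{k+1},\eta^{k+1})$ and $(z^{k+1},w^{k+1})$ have the same weak limit along it, and demiclosedness gives $(\bar x,\bar u)\in X\times\Fix S$. By \eqref{e:inc} and the Lipschitz continuity of $C$, $D^{-1}$, and $L$, the sets $\boldsymbol M(p^{k+1},\eta^{k+1})$ contain points tending strongly to $0$. The graph of $\boldsymbol M$ is sequentially weak-strong closed, so $(\bar x,\bar u)\in Z$. The Opial--Passty lemma concludes the argument.

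(b): The operator $\boldsymbol N$ obtained from $\boldsymbol M$ by replacing $A$ with $A+N_X$ is maximally monotone, and \eqref{e:test} describes its graph. For each point of this graph, the proof of \ref{i} and \eqref{e:zeta} give
\[
\Omega_{k+1}+\tau_0a_0\|p^{k+1}-x^k\|^2+\tau_0b_0\|\eta^{k+1}-u^k\|^2+\tau_k\pi_k\le\Omega_k+\tau_k\psi_{\|\hat v\|}(\tau_k).
\]
The last term is summable by \eqref{e:psiprop}. At a zero of $\boldsymbol N$ we have $\pi_k=0$, so $(\Omega_k)$ converges, $p^{k+1}-x^k\to0$, and $\eta^{k+1}-u^k\to0$. At a general point of the graph, we sum the inequalities and divide by $\sum_{j\le k}\tau_j$. It follows that every weak sequential cluster point $(\bar x,\bar u)$ of the averages satisfies $\scal{y_1}{\hat x-\bar x}+\scal{y_2}{\hat u-\bar u}\ge0$. By maximality $0\in\boldsymbol N(\bar x,\bar u)$, and the Opial--Passty lemma applies.

\ref{iii}: Put $t_k=1/\tau_k$ and $\mu=\|\hat v\|$. From $t_{k+1}^2=t_k^2+2\rho t_k$ we get
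\[
\frac{2\rho}{2+\rho\tau_k}\le t_{k+1}-t_k\le\rho.
\]
This proves the assertions on $\rho k\tau_k$. It also gives $\sigma_k\le\tau_{k+2}\le\tau_{k+1}$, since $1/\sigma_k=t_k+2\rho$. Set $\Lambda_k=\Omega_k/\tau_{k+1}^2+\|v^k-\hat v\|^2$. Dividing \eqref{e:main} by $\sigma_k$ and using $\tau_k\sigma_k=\tau_{k+1}^2$, we obtain
\begin{equation}\label{e:Lambda}
\Lambda_{k+1}\le\frac{\Omega_{k+1}}{\sigma_k^2}+\|v^{k+1}-\hat v\|^2\le\Lambda_k+\frac{\zeta_k}{\sigma_k},
\end{equation}
and therefore
\begin{equation}\label{e:sum}
(\forall k\ge1)\qquad\Omega_k\le\sigma_{k-1}^2\Big(\Lambda_0+\sum_{j<k}\frac{\zeta_j}{\sigma_j}\Big).
\end{equation}
By \eqref{e:half}, $\|z^{k+1}-\hat x\|\le\sigma_k(\sqrt{\Lambda_k}+\mu)$, and by \eqref{e:cutter}, $\zeta_k\le2\mu\|z^{k+1}-\hat x\|$. Hence \eqref{e:Lambda} yields $\Lambda_{k+1}\le(\sqrt{\Lambda_k}+2\mu)^2$. Thus $\sqrt{\Lambda_k}=O(k)$ and, as $\sigma_k=O(1/k)$, the sequence $(z^k)$ is bounded.

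(a): We claim that $\limsup\zeta_k\le0$. Otherwise there is a subsequence along which $\zeta_k\ge\epsilon>0$ and $z^{k+1}\rightharpoonup\bar z$. Along it,
\[
(1-\lambda^2)\|z^{k+1}-Tz^{k+1}\|^2\le2\mu\sigma_k\|z^{k+1}-\hat x\|\to0.
\]
So $\bar z\in X$ and $T_\lambda z^{k+1}\rightharpoonup\bar z$. This gives $\epsilon\le2\scal{\hat v}{\bar z-\hat x}\le0$, a contradiction. In \eqref{e:sum}, the weight of each fixed $\zeta_j$ tends to $0$, and the sum of the weights is at most $k\sigma_{k-1}$, which is bounded. Hence $\Omega_k\to0$.

(b): By \eqref{e:zeta} and \eqref{e:psiprop}, $\zeta_j/\sigma_j\le\psi_\mu(\sigma_{k-1})/\sigma_{k-1}$ for $j<k$. Since $\sigma_{k-1}\le\tau_k$, \eqref{e:sum} gives \eqref{e:universal} with $\Delta=\Lambda_0$. If $\lambda=0$, then $v^j\equiv0$ and we may instead divide \eqref{e:main} by $\tau_j$. For $j<k$ this gives
\[
\frac{\Omega_{j+1}}{\tau_{j+1}^2}-\frac{\Omega_j}{\tau_j^2}\le\frac{\zeta_j}{\tau_j}\le\frac{\psi_\mu(\tau_{j+1})}{\tau_{j+1}}\le\frac{\psi_\mu(\tau_k)}{\tau_k},
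\]
and summation gives \eqref{e:universal} with $\Delta=\Omega_0/\tau_0^2$. If $\hat v=0$, use $\zeta_j\le0$ in place of \eqref{e:zeta}.

\ref{iv}: The function $\omega$ is an increasing bijection of $[0,+\infty[$, and $\varepsilon_k\ge Gr_k>r_k^2$ as long as $0<r_k<G$. Hence $(r_k)$ is well defined, positive, and decreasing. Since $\sum_kr_k^2\le\varepsilon_0$, both $r_k$ and $\varepsilon_k$ tend to $0$. Put $\ell_k=G\omega'(r_k)\ge G>2r_k$. Then $(\ell_k)$ is nondecreasing, $\tau_k>0$, and $\rho\sigma_k=r_k/\ell_k$. By concavity,
\[
\ell_k(r_k-r_{k+1})\le r_k^2\le\ell_{k+1}(r_k-r_{k+1}).
\]
The right inequality gives $\ell_{k+1}/r_{k+1}\ge\ell_{k+1}/r_k+r_k/r_{k+1}\ge\ell_k/r_k+1$. That is, $1/\tau_{k+1}\ge1/\tau_k+\rho$, which implies \eqref{e:decay}. The left inequality gives $r_{k+1}\ge(1-\rho\sigma_k)r_k$, whence
\begin{equation}\label{e:ratio}
0\le1-2\rho\sigma_k\le r_{k+1}^2/r_k^2.
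\end{equation}
The concave function $r\mapsto2\rho\sigma_kG\omega(r)-r^2$ has the supergradient $0$ at $r_k$, so it is maximal there. Thus \eqref{e:zeta} gives $\sigma_k\zeta_k\le2\rho\sigma_k\varepsilon_k-r_k^2$. Since $\sigma_k/\tau_k=1-2\rho\sigma_k$, it follows from \eqref{e:main} and \eqref{e:tuned} that
\[
\Omega_{k+1}-\varepsilon_{k+1}\le(1-2\rho\sigma_k)(\Omega_k-\varepsilon_k).
\]
Together with \eqref{e:ratio} and $r_k\le\varepsilon_k/G$, this proves \eqref{e:sharp}.

\ref{v}: The ratio $\tau_k/\gamma_k$ is constant, $v^k\equiv0$, and $\zeta_k\le0$. Hence \eqref{e:main} gives $(1+2\rho\tau)\Omega_{k+1}\le\Omega_k$.
\end{proof}

\begin{remark}\
\begin{enumerate}
\item Let $\lambda=\chi=0$, $D^{-1}=0$, and $S=P_V$ with $\ran L\subset V$. Then $u^{k+1}=P_V\eta^{k+1}+\gamma_kL(p^{k+1}-x^k)$. With the stepsizes of \ref{ii}(a) or \ref{iii}, \eqref{e:alg} therefore generates the same primal iterates as the method of \cite{BL}, and \eqref{e:universal} with $\hat v=0$ is the accelerated estimate of that paper, with the same constant. So that very method solves the constrained problem. In general, \eqref{e:alg} costs one more evaluation of $L$ per iteration. In exchange, $S$ is an arbitrary cutter and the condition
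\[
\|L\|^2\le\Big(\frac1{\tau_0}-\frac1{2\beta}\Big)\Big(\frac1{\gamma_0}-\frac1{2\delta}\Big)
\]
of \cite{BL,BDV,BDLS} is replaced by $a_0,b_0\ge0$, which is strictly weaker when $L\ne0$ and $\delta<+\infty$.

\item The weak convergence proof in \cite{BL} uses the nonexpansiveness of $T$, which implies demiclosedness. Some such hypothesis is necessary. On $\RR$, take $A=B=C=D^{-1}=0$, $\lambda=0$, and the cutter given by $Tz=(z+1)/2$ for $z>1$ and $Tz=0$ otherwise. Starting from $x^0=2$, we get $x^k\to1\notin\Fix T$.

\item With $\xi=2\rho\tau$, the contraction factor in \ref{v} is $1/(1+\xi)$, and the conditions $a_0,b_0\ge0$ read
\[
\frac{\|L\|^2}{4\rho\chi}\,\frac{\xi^2}{1+\xi}+\frac{\xi}{4\rho\beta}\le1,\qquad\xi\le4\chi\delta.
\]
The factor in \cite{BL} is at least $1/(1+\xi_0)$, where $1/\xi_0=\|L\|/(2\sqrt{\rho\chi})+\max\{1/(4\rho\beta),1/(4\chi\delta)\}$ and $L\ne0$. Since $\xi_0\|L\|\le2\sqrt{\rho\chi}$, both inequalities are strict at $\xi_0$. Hence \ref{v} allows a strictly smaller factor. We do not claim that this factor is optimal.

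\item When $\lambda=0$ and $\hat v=0$, strong monotonicity is needed only along $X$. Suppose that $A$ is merely maximally monotone and that, for some $\rho>0$ and $c\ge0$,
\[
\scal{p^*+L^*\hat u+C\hat x}{p-\hat x}\ge\rho\|p-\hat x\|^2-c\|p-Tp\|^2\qquad\text{whenever }p^*\in Ap.
\]
The proof of \ref{i} gives \eqref{e:main} with $\zeta_k=(2c-1/\sigma_k)\|p^{k+1}-x^{k+1}\|^2$, which is nonpositive if $2c\tau_0\le1$. So the bound $\Omega_k\le\tau_k^2\Delta$ and item \ref{v} persist. For example, the hypothesis holds in finite dimension if $T=P_X$ with $X$ affine and $A=\partial f+K^*K$, where $K$ is linear and injective on $X-X$.

\item If $\rho>0$, $\chi=0$, and $\delta<+\infty$, then \eqref{e:H} fails. In this case take $\lambda=0$ and $1/\tau_k=1/\tau_0+2\rho k$, so that $\tau_{k+1}=\sigma_k$, $\gamma_k\equiv\gamma_0$, and $a_k,b_k\ge0$. If $T$ has modulus $\omega$, summing \eqref{e:main} gives $\Omega_k\le\tau_k\big(\Omega_0/\tau_0+\sum_{j=1}^k\psi_{\|\hat v\|}(\tau_j)\big)\to0$.
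\end{enumerate}
\end{remark}

\section{Application to constrained convex optimization}\label{sec4}

We now make the rates explicit and prove that they are optimal already for a very simple minimization problem.

\subsection{Minimization over a fixed point set}

\begin{problem}\label{prob:opt}
Let $f\in\Gamma_0(\HH)$ be $\rho$-strongly convex with $\rho>0$, let $L\colon\HH\to\GG$ be linear and bounded, let $b\in\GG$, and let $T$ be a cutter with $X=\Fix T$. The task is to
\[
\text{minimize }f(x)\quad\text{subject to}\quad Lx=b,\quad x\in X.
\]
We assume that there are a feasible $\hat x$, $\hat u\in\GG$, and $\hat v\in N_X\hat x$ such that $-L^*\hat u-\hat v\in\partial f(\hat x)$.
\end{problem}

This is Problem~\ref{prob:main} with $A=\partial f$, $B^{-1}\equiv b$, $C=0$, $D^{-1}=0$, and $S=\Id$, so \eqref{e:H} holds. The first two steps of \eqref{e:alg} become $\eta^{k+1}=u^k+\gamma_k(Lx^k-b)$ and $p^{k+1}=\prox_{\tau_kf}(x^k-\tau_k(L^*\eta^{k+1}+v^k))$. In contrast with \cite[Section~4]{BL}, the constraints which define $X$ are not repeated in $L$. For instance, let $X$ be a polyhedron and let $Tz$ be the projection of $z$ onto a farthest defining half-space. Then $T$ is a cutter with a linear modulus by Hoffman's bound \cite{Hoffman}, and no dual variable is stored for the individual inequalities.

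\begin{corollary}\label{cor:rates}
Consider Problem~\ref{prob:opt} or, more generally, Problem~\ref{prob:main} under \eqref{e:H}. Suppose that $T$ has modulus $\omega\ge\Id$.
\begin{enumerate}
\item Let $\omega(r)=\kappa r$, let $\phi\ge0$ solve $\phi^2=(\kappa^2-1)(1+\phi)$, and set $\lambda=1/(1+\phi)$. Then $\kappa^2-1\le\phi<\kappa^2$, and the stepsizes of Theorem~\ref{thm:main}\ref{iii} give
\[
(\forall k\ge1)\qquad\|x^k-\hat x\|^2\le\tau_k^2\big(\Delta+\phi\|\hat v\|^2k\big),\qquad\text{where }\tau_k\sim\frac1{\rho k}.
\]
For $T=P_X$ we may take $\kappa=1$ and $\phi=0$, so the rate is $O(1/k^2)$ for every $\hat v$.
\item Let $\omega(r)\sim\kappa r^q$ as $r\downarrow0$, where $\kappa>0$ and $0<q<1$, and put $\vartheta=q/(2-q)$. Then the parameters of Theorem~\ref{thm:main}\ref{iv} give
\[
\|x^k-\hat x\|^2\le(1+o(1))\,\varepsilon_k,\qquad\text{where }\varepsilon_k\sim(\kappa G)^{1+\vartheta}(\vartheta/k)^{\vartheta}.
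\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i): We have $\phi-(\kappa^2-1)=\phi/(1+\phi)\in[0,1[$. By \eqref{e:cutter} with $y=P_Xz$, the hypothesis of Theorem~\ref{thm:main}\ref{iii}(b) holds for the modulus $r\mapsto\sqrt{\kappa^2-1+(1-\lambda)^2}\,r$. For this modulus, $\psi_\mu=0$ if $\kappa=1$, and otherwise
\[
\psi_\mu(\sigma)=\frac{\kappa^2-1+(1-\lambda)^2}{1-\lambda^2}\,\mu^2\sigma=\frac{\phi^2(1+\phi)+\phi^2}{\phi(2+\phi)}\,\mu^2\sigma=\phi\mu^2\sigma.
\]
(ii): Here $\varepsilon_k-\varepsilon_{k+1}=r_k^2\sim(\varepsilon_k/(\kappa G))^{1+1/\vartheta}$. Hence $\varepsilon_{k+1}^{-1/\vartheta}-\varepsilon_k^{-1/\vartheta}\to\vartheta^{-1}(\kappa G)^{-1-1/\vartheta}$. Summation gives the equivalent of $\varepsilon_k$, and \eqref{e:sharp} gives the bound.
\end{proof}

\subsection{Lower complexity bounds}

Fix $G>0$ and a modulus $\omega\ge\Id$. In Problem~\ref{prob:opt}, let $\HH=\ell^2$, $f=\rho\|\cdot\|^2/2$, $L=0$, and $b=0$. Then $\hat x=P_X0$ and $\hat v=-\rho\hat x$. Let $\mathcal T$ be the class of cutters on $\HH$ which have modulus $\omega$ and satisfy $\|\hat x\|\le G$, that is, $\|\hat v\|\le\rho G$.

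A \emph{deterministic $k$-step method} evaluates $T$ at points $y_1,\dots,y_k$ and returns a point $y_{k+1}$, where each $y_i$ is an arbitrary function of $Ty_1,\dots,Ty_{i-1}$. The minimax error is
\[
\mathcal M_k=\inf_{\text{methods}}\ \sup_{T\in\mathcal T}\|y_{k+1}-\hat x\|^2.
\]
Started at the origin, $k$ iterations of \eqref{e:alg} form such a method, with $\Omega_0\le G^2$. We also put
\[
\Psi_k=\sup_{r\ge0}\{2G\omega(r)-kr^2\}\ge G^2/k.
\]
For $\lambda=0$ and $\|\hat v\|\le\rho G$, \eqref{e:psiprop} and $\rho k\tau_k\to1$ show that the bound \eqref{e:universal} is at most $(1+o(1))\Psi_k$.

\begin{theorem}\label{thm:lower}
The minimax error satisfies the following.
\begin{enumerate}
\item Suppose that $\omega(r)/r\to+\infty$ as $r\downarrow0$, and let $(\varepsilon_k)$ be given by \eqref{e:tuned}. Then
\[
\lim_{k\to\infty}\frac{\mathcal M_k}{\varepsilon_k}=1\qquad\text{and}\qquad\liminf_{k\to\infty}\frac{\mathcal M_k}{\Psi_k}\ge\frac49.
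\]
\item Suppose that $\omega(r)=\kappa r$ with $\kappa>1$. Then $\mathcal M_k\ge\dfrac{(\kappa^2-1)G^2}{\kappa^2-1+k}$ for every $k\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $J\ge0$ and $k\ge1$ be integers, let $n=J+k$, let $0<s_1\le\dots\le s_n$, and put $h_j=G/(1+\sum_{i\le j}s_i^{-2})$. We claim that $\mathcal M_k\ge Gh_n$ whenever
\begin{equation}\label{e:adm}
\min\Big\{\sqrt{1+s_j^2}\;r,\ r+h_j\Big\}\le\omega(r)\qquad(J<j\le n,\ r\ge0).
\end{equation}

\emph{The operator.} Let $e_0,\dots,e_n$ be the canonical basis of $\RR^{n+1}$. Set $c_j=e_0-s_je_j$ for $1\le j\le n$ and $c_{n+1}=e_0$, and define
\[
E_j=\operatorname{span}\{c_1,\dots,c_j\},\qquad X_j=\{z\mid\scal{c_i}{z}\ge G\text{ for all }i\le j\},\qquad X=X_{n+1},
\]
with $E_0=\{0\}$. Then $P_X0=Ge_0$. The vector $e_0+\sum_{i=1}^ne_i/s_i$ spans $E_n^\perp$, so
\begin{equation}\label{e:dist}
d_{E_n}(Ge_0)^2=Gh_n.
\end{equation}
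Let $j(z)$ be the least $j\in\{J+1,\dots,n\}$ such that $z\in E_{j-1}$, and let $j(z)=n+1$ if there is none. Define $Tz=P_{X_{j(z)}}z$. Since $z-P_{X_j}z\in E_j$, we have
\begin{equation}\label{e:chain}
T(E_{j-1})\subset E_j\qquad(J<j\le n).
\end{equation}

\emph{Its modulus.} Fix $z$ and put $j=j(z)$ and $r=\|z-Tz\|$. If $j=n+1$, then $d_X(z)=r\le\omega(r)$. Suppose that $j\le n$. As $z\in E_{j-1}$, the numbers $\scal{c_i}{z}$ with $i\ge j$ are all equal. Hence $m=\max_{i\le n+1}(G-\scal{c_i}{z})_+$ is attained at some $i\le j$, and $m\le\|c_i\|r$. Since $z+me_0\in X$, we obtain
\[
d_X(z)\le\sqrt{1+s_j^2}\;r.
\]
Next, write $Tz=\sum_{i\le j}\xi_ic_i$ and $t=\sum_{i\le j}\xi_i$. For $i\le j$ we have $\scal{c_i}{Tz}=t+s_i^2\xi_i\ge G$. Dividing by $s_i^2$ and summing gives $t\ge(G-t)\sum_{i\le j}s_i^{-2}$, that is, $G-t\le h_j$. For $i>j$ we have $\scal{c_i}{Tz}=t$. Therefore $Tz+h_je_0\in X$ and
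\[
d_X(z)\le r+h_j.
\]
By \eqref{e:adm}, $d_X(z)\le\omega(r)$. In particular $\Fix T\subset X$. Since $X\subset X_{j(z)}$ for every $z$, the operator $T$ is a cutter with $\Fix T=X$.

\emph{The embedding.} We use the resisting oracle technique of \cite{NY}. For a linear isometry $U\colon\RR^{n+1}\to\HH$, the operator $T_U=\Id+U(T-\Id)U^*$ acts as $T$ on $\ran U$ and as the identity on its orthogonal complement. It belongs to $\mathcal T$, and the corresponding solution is $GUe_0$.

Fix a method and choose $U$ arbitrarily on $E_J$. For $i=1,\dots,k+1$, once $y_i$ is known, extend $U$ from $E_{J+i-1}$ to $E_{J+i}$. To do so, send a unit vector of $E_{J+i}\cap E_{J+i-1}^\perp$ to a unit vector orthogonal to $U(E_{J+i-1})$ and to $y_1,\dots,y_i$. This rule ensures that $U^*y_i$ lies in $E_{J+i-1}$ and depends only on the restriction of $U$ to that space. For $i\le k$, \eqref{e:chain} then shows that $T_Uy_i$ depends only on the restriction of $U$ to $E_{J+i}$. So $y_{i+1}$ is known before the next extension, and the construction is consistent. At the end $U^*y_{k+1}\in E_n$, and \eqref{e:dist} gives $\|y_{k+1}-GUe_0\|^2\ge Gh_n$. This proves the claim.

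Since $\omega(r)/r$ is nonincreasing and $\omega(r)-r$ is nondecreasing, \eqref{e:adm} holds for the index $j$ as soon as there is one $r>0$ such that
\begin{equation}\label{e:one}
\sqrt{1+s_j^2}\;r\le\omega(r)\qquad\text{and}\qquad r+h_j\le\omega(r).
\end{equation}

(i): Fix $\theta\in\,]0,1[$ and set $s_j=\theta\omega(r_j)/r_j$ for $j\ge1$. This sequence is nondecreasing. We have $\varepsilon_{j+1}/\varepsilon_j\to1$, because $r_j^2/\varepsilon_j\le r_j/G$. Therefore
\[
s_j^{-2}=\frac{G^2}{\theta^2}\,\frac{\varepsilon_j-\varepsilon_{j+1}}{\varepsilon_j^2}\sim\frac{G^2}{\theta^2}\Big(\frac1{\varepsilon_{j+1}}-\frac1{\varepsilon_j}\Big).
\]
Summing these divergent series gives $h_j\sim\theta^2\varepsilon_j/G=\theta^2\omega(r_j)$. Since $r_j/\omega(r_j)\to0$, there exists $J$ such that \eqref{e:one} holds with $r=r_j$ for all $j>J$. The claim yields $\mathcal M_k\ge Gh_{J+k}\sim\theta^2\varepsilon_k$. Letting $\theta\uparrow1$ gives $\liminf\mathcal M_k/\varepsilon_k\ge1$, while \eqref{e:sharp} gives $\limsup\mathcal M_k/\varepsilon_k\le1$.

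For the second assertion, let $r=r(k)>0$ attain the supremum defining $\Psi_k$, and put $P=G\omega(r)$ and $Q=kr^2$. Since $Q\le2P$, we have $r\to0$ as $k\to\infty$. For large $k$, take $J=1$, define $s_1$ by $h_1=\omega(r)-r$, and let $s_j^2=\omega(r)^2/r^2-1$ for $j\ge2$. Then $s_1\le s_2$, and \eqref{e:one} holds for $j\ge2$. Hence
\[
\mathcal M_k\ge\frac{G^2}{G/h_1+k/s_2^2}\sim\frac{P^2}{P+Q}\ge\frac49(2P-Q)=\frac49\Psi_k,
\]
where the last inequality amounts to $(P-2Q)^2\ge0$.

(ii): Apply the claim with $J=0$ and $s_j^2\equiv\kappa^2-1$.
\end{proof}

The bound \eqref{e:sharp} is uniform over the instances of Problem~\ref{prob:main} covered by Theorem~\ref{thm:main}\ref{iv} with $\Omega_0$ bounded. Thus, when $\omega$ has infinite slope at the origin, the full composite inclusion has asymptotically the same minimax error as the computation of $P_X0$ alone.

\section{Conclusions}\label{sec5}

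The fixed point set in the projected primal-dual splitting need not be redundant. With one evaluation of $T$ per iteration, the method solves the constrained inclusion and retains the guarantees of \cite{BL} when the multiplier vanishes. Under \eqref{e:H}, it attains the exact asymptotic minimax error for every modulus with infinite slope at the origin.

Three points are not settled here. For a linear modulus, we obtain the optimal order, but we only locate the best constant in $[\kappa^2-1,\phi]$. Without strong monotonicity, active constraints are handled only in the ergodic sense. Finally, the lower bounds concern deterministic methods and the whole class of cutters, and they do not exclude faster rates for smaller classes of operators.

\end{document}
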